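\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\corgii}{\textrm{Corgi}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tF}{\widetilde F}

\title{Two Draws Suffice: A Short Proof Of The Corgi$^2$ Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training data is stored in homogeneous blocks, reading it block by block gives Stochastic Gradient Descent (SGD) highly correlated gradients. Livne, Kaplun, Malach and Shalev-Shwartz \cite{corgi2} proposed $\corgii$, which first mixes the blocks through a small buffer. Their main result bounds the block-wise gradient variance after this step. In this paper we prove that result in one paragraph, with the same constant, by computing the expected inner product of two draws from the buffer. The proof gives the variance exactly. It also shows that the convergence rate deduced from the bound in \cite{corgi2} is missing a term, and we prove a corrected rate.
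\end{abstract}

\section{Introduction}

Large datasets are usually stored in blocks, and fetching one example costs about as much as fetching its whole block. The CorgiPile algorithm \cite{corgi} therefore loads $n$ blocks of size $b$ at a time and runs SGD on their contents in random order. Its convergence depends on a parameter $h_D$, which measures how far the gradient of a block is from the full gradient and can be as large as $b$.

$\corgii$ \cite{corgi2} rebuilds the blocks before training. The main result about it \cite[Theorem 1]{corgi2} says that this offline step replaces $h_D$, in expectation, by
\[
h'_D=1+\Big(\frac1n-\frac1{nb}\Big)h_D .
\]
The original proof conditions on the buffer and applies a vector law of total variance twice. It evaluates the resulting terms through the means and covariances of multinomial counts and a binomial sum.

None of these steps is needed. The second moment of an average depends only on pairs of terms, and two draws from the buffer are independent unless they come from the same one of its $n$ slots.

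\medskip\noindent\textbf{Our Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:main} we prove the main result of \cite{corgi2} at full strength, using only independence and linearity of expectation. That proof does not depend on anything after it.
\item In Section~\ref{sec:rate} we turn to the accompanying rate \cite[Theorem 2]{corgi2}. We show that it fails, because sampling with replacement changes the objective. We prove it, up to a constant factor, for the in-place version of the shuffle. For the original shuffle and strongly convex losses, we prove it with one extra term, which is necessary.
\end{enumerate}

\noindent\textbf{Related Work.}
The only earlier proof of the variance bound that we know is the one in \cite{corgi2}. The offline step is a form of two-stage sampling, for which variance formulas are classical \cite{cochran}; elementary derivations are given in \cite{knottnerus}. Writing the variance of a mean through the correlation of a pair is the familiar design effect calculation for cluster samples \cite{kish,cochran}. We borrow that device and apply it to the slots of the buffer. Block-wise variance also appears in the analysis \cite{nguyen} of schemes that permute blocks without changing their contents.

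Our proof of the corrected rate uses two ideas from the study of random reshuffling. One is the second-order expansion of an epoch \cite{gop,haochen}. The other is to track partial sums of the gradients at the optimum \cite{mkr}. When the buffer holds the whole dataset, CorgiPile is random reshuffling, for which Li \cite{li} obtains sharper rates through a related comparison with a reference path.

\section{Setting and Algorithm}

The goal is to minimize $F=\frac1m\sum_{i=1}^m f_i$, where each $f_i:\mathbb{R}^d\to\mathbb{R}$ is differentiable. The $m=Nb$ examples are partitioned into blocks $B_1,\dots,B_N$ of size $b$. The buffer has $n$ \emph{slots}, each holding one block, and $n$ divides $N$. We write $K=nb$.

Algorithm~\ref{alg:offline} is the offline step of \cite{corgi2}. We describe a uniform draw from the buffer as a uniform slot followed by a uniform position in that slot. Repeated examples are always counted with multiplicity.

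\begin{algorithm}[ht]
\caption{OfflineCorgiShuffle \cite{corgi2}. All choices are uniform and independent.}\label{alg:offline}
\begin{algorithmic}[1]
\For{each of $N/n$ passes}
\State Put a random block in each of the $n$ slots.
\State Write $n$ new blocks of $b$ entries, choosing a slot and a position for every entry.
\EndFor
\State \textbf{return} the new blocks $\widetilde B_1,\dots,\widetilde B_N$.
\end{algorithmic}
\end{algorithm}

$\corgii$ then runs $\cT$ rounds of CorgiPile on the new blocks, starting from $x_0$. Round $t$ draws a fresh uniform set of $n$ blocks and puts their $K$ entries in uniformly random order. It takes one gradient step of size $\eta_t$ on each entry, moving from $x_{t-1}$ to $x_t$.

We also consider the \emph{in-place shuffle}, in which both offline draws are made without replacement, as suggested in \cite{corgi2}. It partitions the blocks uniformly at random into groups of $n$, permutes the $K$ examples of each group uniformly, and cuts them into $n$ new blocks.

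\section{Theory}

\subsection{Notations and Assumptions}

Fix a point $x$. Let $g_i=\nabla f_i(x)-\nabla F(x)$, so that $\sum_i g_i=0$. For a block or buffer $B$, let $f_B$ and $g_B$ be the averages of $f_i$ and $g_i$ over $B$. The main result needs only the two variance assumptions of \cite{corgi,corgi2}:
\begin{equation}\label{eq:vw}
v:=\frac1m\sum_{i=1}^m\|g_i\|^2\le\sigma^2,
\qquad
w:=\frac1N\sum_{l=1}^N\|g_{B_l}\|^2\le h_D\frac{\sigma^2}{b}.
\end{equation}

\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $x$ satisfying \eqref{eq:vw}, the blocks returned by Algorithm~\ref{alg:offline} satisfy
\begin{equation}\label{eq:main}
\E\left[\frac1N\sum_{l=1}^N\big\|\nabla f_{\widetilde B_l}(x)-\nabla F(x)\big\|^2\right]
=\frac vb+\Big(1-\frac1b\Big)\frac wn
\;\le\; h'_D\frac{\sigma^2}{b},
\end{equation}
where $h'_D=1+\left(\frac1n-\frac1{nb}\right)h_D$.
\end{theorem}

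The upper bound is \cite[Theorem 1]{corgi2}. The identity shows that it is attained whenever \eqref{eq:vw} holds with equality.

\begin{proof}
Let $X_1,\dots,X_b$ be the vectors $g_i$ of the entries of any one new block $\widetilde B$. Each entry is a uniform example from the dataset, so $\E X_j=0$ and $\E\|X_j\|^2=v$. For $j\ne k$, condition on the slots that the two entries choose. Different slots are filled independently, so in that case $X_j$ and $X_k$ are independent and centered, and their expected inner product is $0$. With probability $1/n$ the slots coincide. The entries are then independent draws from one uniform block $B$, and the expected inner product is $\E\|g_B\|^2=w$. Hence $\E\ip{X_j}{X_k}=w/n$, and
\[
\E\|g_{\widetilde B}\|^2=\frac1{b^2}\sum_{j,k}\E\ip{X_j}{X_k}=\frac{b\,v+b(b-1)\,w/n}{b^2}.
\]
Average over the new blocks and apply \eqref{eq:vw}.
\end{proof}

\subsubsection{Convergence Rate Analysis}\label{sec:rate}

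Now let $N\ge2$, and let $F$ be $\mu$-strongly convex with minimizer $x^*$. As in \cite{corgi2}, suppose that each $f_i$ has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian, and put
\begin{gather*}
T=\cT K,\qquad \eta_t=\frac{6}{K\mu(t+a)},\qquad
\bar x_{\cT}=\frac{\sum_{t=1}^{\cT}(t+a)^3x_t}{\sum_{t=1}^{\cT}(t+a)^3},\\
\alpha=\frac{n-1}{N-1},\qquad \beta=\alpha^2+(1-\alpha)^2(b-1)^2,\qquad \gamma=\frac{n^3}{N^3}.
\end{gather*}
Theorem 2 of \cite{corgi2} assumes $\|\nabla f_i\|\le G$ and $a\ge\max\{(8LG+24L^2+28L_HG)/\mu^2,\,24L/\mu\}$. It asserts that $\E[F(\bar x_\cT)-F(x^*)]$ is at most
\[
\mathcal R(T):=(1-\alpha)\frac{h'_D\sigma^2}{T}+\frac{\beta}{T^2}+\gamma\frac{m^3}{T^3}.
\]
A strongly convex function cannot have bounded gradient on all of $\mathbb{R}^d$. For the assertion to have content, the bound $G$ must be read on a region containing the iterates and $x^*$.

The obstacle is that the online stage minimizes $\tF=\frac1N\sum_l f_{\widetilde B_l}$, which need not equal $F$. We can measure the difference exactly. Applied to all $K$ draws of one pass, the proof of Theorem~\ref{thm:main} gives the second moment $v/K+(1-1/K)w/n$. The $N/n$ passes are independent and centered. So, with $v$ and $w$ taken at $x^*$, Algorithm~\ref{alg:offline} has
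\begin{equation}\label{eq:delta}
\delta^2:=\E\|\nabla\tF(x^*)\|^2=\frac vm+\Big(1-\frac1K\Big)\frac wN\le(1+h_D)\frac{\sigma^2}{m}.
\end{equation}
Further training does not remove this error.

\begin{proposition}\label{prop:floor}
Let $f_i(x)=\frac12(x-z_i)^2$ on $\mathbb{R}$, where $z_i\in\{-1,1\}$ and $\sum_iz_i=0$. Take $\mu=L=\sigma=1$, $L_H=0$, $h_D=bw$, $x_0=0$ and any $a\ge24$. With Algorithm~\ref{alg:offline} as the offline step, all iterates lie in $[-1,1]$, where $|f_i'|\le2$, and
\[
\liminf_{\cT\to\infty}\E[F(\bar x_\cT)-F(x^*)]\ge(1+h_D)\frac{\sigma^2}{4m}.
\]
\end{proposition}

Since $\mathcal R(T)\to0$, the asserted rate fails, even up to a constant factor. It can be repaired in two ways.

\begin{theorem}\label{thm:rate}
In the setting above, suppose that $a\ge24L^2/\mu^2$, and that \eqref{eq:vw} and $\max_i\|\nabla f_i\|\le G$ hold at the point $x^*$. There is a constant $C$, depending only on $\mu,L,L_H,G,a$ and $\|x_0-x^*\|$, for which the following hold for all $\cT\ge1$.
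\begin{enumerate}
\item[(a)] With the in-place shuffle, $\E[F(\bar x_\cT)-F(x^*)]\le C\,\mathcal R(T)$.
\item[(b)] With Algorithm~\ref{alg:offline}, if every $f_i$ is $\mu$-strongly convex, then
\[
\E[F(\bar x_\cT)-F(x^*)]\le C\Big(\mathcal R(T)+(1+h_D)\frac{\sigma^2}{m}\Big).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proofs} proves both statements without appealing to the convergence theorem of \cite{corgi}. The variance bound is used only at $x^*$. This matters because it holds at a fixed point, whereas the iterates depend on the shuffle.

\subsection{Discussion}

\begin{enumerate}
\item \textbf{The constant in the main result.} The second use of total variance in \cite{corgi2} produces a negative multiple of $w$, into which an upper bound on $w$ cannot be substituted. The appendix there ends with a plus sign, which yields $1+(\frac1n+\frac1{nb})h_D$. One recovers $h'_D$ by collecting the exact terms before bounding them. The pair calculation has only nonnegative terms, so the issue does not arise.
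\item \textbf{Scope of the corrected rate.} Theorem~\ref{thm:rate} differs from the statement printed in \cite{corgi2}, as Proposition~\ref{prop:floor} requires. Part (a) changes the shuffle and allows nonconvex $f_i$. Part (b) keeps the shuffle, adds a term, and adds a hypothesis that makes $\tF$ strongly convex. Both have a factor $C$. Some such factor is needed, since $\bar x_\cT\to x_0$ as $a\to\infty$ with $\cT$ fixed.
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

This appendix concerns only the convergence rate. Throughout, $v$, $w$ and the $g_i$ are taken at $x^*$.

\subsection{Proof of Proposition~\ref{prop:floor}}

Here $x^*=0$, $F(x)-F(0)=x^2/2$, and $g_i=-z_i$ at every point. A step on example $i$ maps $x$ to $(1-\eta_t)x+\eta_tz_i$ with $0<\eta_t<1$, so the iterates stay in $[-1,1]$.

Condition on the offline step, which has finitely many outcomes. Every $z_i$ processed online then has mean $\tilde z=-\tF'(0)$. So $x_t$ has conditional mean
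\[
\Big(1-\prod_{k=1}^t(1-\eta_k)^K\Big)\tilde z .
\]
This tends to $\tilde z$ because $\sum_k\eta_k=\infty$, and hence so does the conditional mean of $\bar x_\cT$. Jensen's inequality and \eqref{eq:delta} give
\[
\liminf_{\cT\to\infty}\E\,\frac{\bar x_\cT^2}{2}\ge\frac{\delta^2}{2}=\frac{1+(1-1/K)h_D}{2m}.
\]
Since $h_D\le b\le K$, the numerator is at least $\max\{1,h_D\}\ge(1+h_D)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We treat both parts together. In each, $\tF$ is $\mu$-strongly convex. Put $\delta^2=\E\|\nabla\tF(x^*)\|^2$. This is $0$ in (a), where $\tF=F$, and is bounded by \eqref{eq:delta} in (b). It suffices to prove the bound $C(\mathcal R(T)+\delta^2)$. The value of $C$ may change from line to line.

\begin{lemma}\label{lem:buffer}
The upper bound of Theorem~\ref{thm:main} also holds for the in-place shuffle. For either shuffle, an online buffer $S$ satisfies
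\[
\E\|\nabla f_S(x^*)\|^2\le\delta^2+A,\qquad A:=(1-\alpha)h'_D\sigma^2/K.
\]
\end{lemma}

\begin{proof}
Take a list of $M\ge2$ vectors with mean $c$ and mean squared deviation $\tau^2$. The deviations sum to zero, so two draws without replacement have expected inner product $\|c\|^2-\tau^2/(M-1)$. Expanding the square gives the classical formula
\begin{equation}\label{eq:fpc}
\E\|\text{mean of $k$ draws without replacement}\|^2=\|c\|^2+\frac{M-k}{M-1}\cdot\frac{\tau^2}{k}.
\end{equation}
In the in-place shuffle, each entry of a new block is still uniform on the dataset. Given its group $U$, two distinct entries have expected inner product at most $\|g_U\|^2$. By \eqref{eq:fpc}, $\E\|g_U\|^2=(1-\alpha)w/n\le w/n$. Thus the display in the proof of Theorem~\ref{thm:main} holds as an upper bound.

For the second claim, condition on the offline step and apply \eqref{eq:fpc}, with $k=n$, to the $N$ vectors $g_{\widetilde B_l}=\nabla f_{\widetilde B_l}(x^*)$. Their mean is $\nabla\tF(x^*)$, and $\tau^2\le\frac1N\sum_l\|g_{\widetilde B_l}\|^2$, whose expectation is at most $h'_D\sigma^2/b$.
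\end{proof}

\noindent\textbf{The path of one round.}
Translate so that $x^*=0$. Fix a round $t$, and write $s=t+a$, $\eta=\eta_t$, $\theta=K\eta=6/(\mu s)$ and $\lambda=L\theta$. From $a\ge24L^2/\mu^2$ and $\mu\le L$ we get
\[
\lambda\le\tfrac14,\qquad\lambda^2\le\tfrac14\theta\mu .
\]
The round starts at $y_0=x:=x_{t-1}$ and processes the losses $\phi_1,\dots,\phi_K$ of its buffer $S$. Thus $y_j=y_{j-1}-\eta\nabla\phi_j(y_{j-1})$ and $y_K=x_t$. Put
\[
\xi_j=\nabla\phi_j(0),\qquad P_j=\eta\sum_{i\le j}\xi_i,\qquad u=\frac1K\sum_j\xi_j,\qquad \nu=\frac1K\sum_j\|\xi_j\| .
\]
Then $\|P_j\|\le\theta G$, and smoothness gives $\|y_j-x+P_j\|\le\lambda\max_i\|y_i\|$. As $\lambda\le\frac14$, these imply $\max_i\|y_i\|\le\rho:=\frac43(\|x\|+\theta G)$. Therefore
\begin{equation}\label{eq:path}
\|y_j-(x-P_j)\|\le\lambda\rho,\qquad \|y_K-x\|\le D:=\theta\|u\|+\lambda\rho .
\end{equation}

\noindent\textbf{Averaging over the order.}
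Let $\E'$ average over the order of $S$ alone, so that $x,u,\nu,\rho$ and $D$ are fixed. By \eqref{eq:path} and Taylor's theorem,
\[
\big\|\nabla\phi_j(y_{j-1})-\nabla\phi_j(x)+\nabla^2\phi_j(x)P_{j-1}\big\|\le L\lambda\rho+\tfrac12L_H\theta^2G^2 .
\]
We have $P_0=0$. For $j\ge2$, given the entry in position $j$, the vector $P_{j-1}$ has mean $\eta\frac{j-1}{K-1}(Ku-\xi_j)$, whose norm is at most $\theta\|u\|+\eta\|\xi_j\|$. Since $\|\nabla^2\phi_j(x)\|\le L$ and $\E'\nabla\phi_j(x)=\nabla f_S(x)$, it follows that
\[
\big\|\E'\nabla\phi_j(y_{j-1})-\nabla f_S(x)\big\|\le LD+\varepsilon,
\qquad \varepsilon:=L\eta\nu+\tfrac12L_H\theta^2G^2 .
\]
Summing over $j$ and expanding $\|x+(y_K-x)\|^2$ gives
\begin{equation}\label{eq:round}
\E'\|y_K\|^2\le\|x\|^2-2\theta\ip{x}{\nabla f_S(x)}+2\theta\varepsilon\|x\|+2\lambda\|x\|D+D^2 .
\end{equation}
Write $D=\frac43p+q$, where $p=\lambda\|x\|$ and $q=\theta\|u\|+\frac43\lambda\theta G$. The last two terms of \eqref{eq:round} sum to
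\[
\tfrac{40}{9}p^2+\tfrac{14}{3}pq+q^2\le5p^2+11q^2\le\tfrac54\theta\mu\|x\|^2+11q^2 .
\]

\noindent\textbf{Averaging over the buffer.}
Given the offline step and the earlier rounds, $\nabla f_S(x)$ has mean $\nabla\tF(x)$. Strong convexity gives
\[
\ip{x}{\nabla\tF(x)}\ge\mu\|x\|^2-\|x\|\,\|\nabla\tF(0)\| .
\]
Let $r_t=\E\|x_t\|^2$ and $\zeta=\varepsilon+\|\nabla\tF(0)\|$. Take full expectations in \eqref{eq:round} and use $2\zeta\|x\|\le\frac{\mu}{12}\|x\|^2+\frac{12}{\mu}\zeta^2$. Since $2-\frac54-\frac1{12}=\frac23$, we obtain
\[
r_t\le\Big(1-\frac23\theta\mu\Big)r_{t-1}+\frac{12\theta}{\mu}\,\E\zeta^2+11\,\E q^2 .
\]
Each processed example is uniform on the original dataset, so $\E\nu^2\le v$. Lemma~\ref{lem:buffer} gives $\E\|u\|^2\le\delta^2+A$. Substituting $\theta=6/(\mu s)$ yields
\begin{equation}\label{eq:rec}
r_t\le\Big(1-\frac4s\Big)r_{t-1}+C\,\frac{\Phi(s)}{s^4},
\qquad \Phi(s):=\delta^2s^3+As^2+\frac{v}{K^2}\,s+1 .
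\end{equation}

\noindent\textbf{Summing over rounds.}
Multiply \eqref{eq:rec} by $s^4$ and use $s^4-4s^3\le(s-1)^4$. The resulting inequalities telescope. As $\Phi$ is nondecreasing, $s^4r_t\le a^4r_0+Ct\,\Phi(s)$, and so $s^3r_t\le C\,\Phi(s)$.

For $1\le t\le\cT$ we have $s\le(1+a)\cT$, and also $\sum_{t=1}^{\cT}(t+a)^3\ge\cT^4/4$. Smoothness of $F$ and convexity of $\|\cdot\|^2$ now give
\[
\E[F(\bar x_\cT)-F(x^*)]\le\frac L2\cdot\frac{\sum_t(t+a)^3r_t}{\sum_t(t+a)^3}
\le C\,\frac{\Phi(\cT)}{\cT^3}
=C\Big(\delta^2+(1-\alpha)\frac{h'_D\sigma^2}{T}+\frac{v}{T^2}+\gamma\frac{m^3}{T^3}\Big).
\]
Finally, $v\le\min\{G^2,\sigma^2\}$ and $1\le2\alpha^2+2(1-\alpha)^2\le2\beta+2(1-\alpha)h'_D$. Hence
\[
\frac{v}{T^2}\le2G^2\frac{\beta}{T^2}+2(1-\alpha)\frac{h'_D\sigma^2}{T},
\]
and the error is at most $C(\mathcal R(T)+\delta^2)$. \qed

\end{document}
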